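\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Hp}{H^{\mathrm{per}}}

\begin{document}

\title{The exact approximation ratio of perfectly periodic schedules for the bamboo garden trimming problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the discrete Bamboo Garden Trimming problem (BGT), $n$ bamboos grow at constant daily rates, at most one is cut to the ground each day, and the largest height ever reached is to be minimized. A schedule is perfectly periodic if each bamboo is cut at exactly regular intervals. The $1.888$-approximation algorithm of Della Croce and the $\frac{12}{7}$-approximation algorithm of van Ee are based on such schedules. We determine how far this approach can go: the best possible ratio is $\frac43$. We construct a garden of eight bamboos on which every perfectly periodic schedule reaches $\frac43$ times the optimal height. Conversely, every garden has a perfectly periodic schedule within $\frac43$ of the optimum, and for rational rates one can be found in polynomial time. The proofs use no computer search.
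\end{abstract}

{\bf Keywords:} Bamboo trimming, Perfectly periodic schedules, Pinwheel scheduling, Tight bounds.

\section{Introduction}

We study the discrete Bamboo Garden Trimming problem (BGT) of \cite{G17}. Bamboos $b_1,\dots,b_n$ start at height zero and grow by $h(1)\ge\dots\ge h(n)>0$ per day. Each evening at most one of them is cut back to zero. The height of a schedule is the supremum of the heights of all bamboos over time, and $H^*$ is the least height of a schedule.

A schedule is \emph{perfectly periodic} \cite{BNP02}, or \emph{periodic} for short, if each $b_j$ is cut exactly on the days of one residue class modulo some integer $p_j$, its \emph{period}. The classes must be disjoint, and idle days are allowed. Such a schedule is described by $2n$ integers and has height $\max_j p_jh(j)$. Let $\Hp$ be the least height of a periodic schedule.

The first pinwheel algorithms for BGT are of this kind. Powers of two as periods give ratio $2$ \cite{G17}. Della Croce \cite{DC20} distributes the bamboos among $\alpha$ partitions served in turn, with periods $\alpha2^k$ and $3\alpha2^k$, and reports the ratio $\frac{32000}{16947}\approx1.888$. His analysis uses the lower bound $LB=\max\{2h(1),\sum_jh(j)\}$, valid for $n\ge2$, and he closes by asking for a stronger one. Van Ee \cite{vE21} obtains $\frac{12}{7}$, to our knowledge the best general guarantee stated for periodic schedules. When $h(1)/\sum_jh(j)$ tends to zero, the ratio can be made to tend to $1$ \cite{G24}.

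The later guarantees $\frac85+o(1)$ \cite{G24}, $\frac{10}{7}$ \cite{HS23}, $\frac43$ \cite{K26} and $\frac97$ \cite{M26} allow irregular intervals between cuts, and the last two rest on computer searches. The problem is NP-hard \cite{KM26}. Exact periods are known to be a real restriction (see, e.g., \cite{BL03}), but we know of no earlier determination of their cost in BGT. We prove that
\[
\max\ \frac{\Hp}{H^*}=\frac43,
\]
where the maximum is over all gardens. Thus periodic schedules can match the ratio of Kawamura \cite{K26}, with a proof that can be checked by hand, but they cannot match the ratio $\frac97$ of Mishra \cite{M26}. We also show that comparison with $LB$ cannot certify any ratio below $\frac{12}7$ for periodic schedules. A stronger lower bound is therefore necessary, and our algorithm computes one.

\bigskip
We use the standard translation to pinwheel scheduling \cite{H89}. A list of integer \emph{deadlines} $a_1\le\dots\le a_n$ is \emph{feasible} if some schedule cuts each $b_j$ at least once in every $a_j$ consecutive days. Hence $H^*\le K$ if and only if the deadlines $\lfloor K/h(j)\rfloor$ are feasible. The \emph{density} of a set of bamboos is the sum of their values $1/a_j$. A feasible list has density at most $1$.

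Consider the eight-day cycle in Table \ref{cycle}, familiar from the list $(3,4,5,8)$ \cite{K26}. It meets the deadlines $3$ and $4$ and leaves $\frac38$ of the days free. A periodic schedule leaves at most $\frac13$ of the days free, unless it stretches one of these two deadlines by a factor of at least $\frac43$. We compound this loss by nesting the cycle inside its own free days.

\begin{table}[h]
\centering
\begin{tabular}{||c|c|c|c|c|c|c|c|c||}\hline
day & 1&2&3&4&5&6&7&8\\ \hline
cut & $b_1$&$b_2$&free&$b_1$&free&$b_2$&$b_1$&free\\ \hline
\end{tabular}
\caption{A cycle for the deadlines $3$ and $4$}
\label{cycle}
\end{table}

\begin{lemma}\label{lower}
The garden with growth rates
\[
\tfrac13,\ \tfrac14,\ \tfrac18,\ \tfrac1{11},\ \tfrac1{22},\ \tfrac1{38},\ \tfrac1{38},\ \tfrac1{38}
\]
has $H^*\le1$ and $\Hp\ge\frac43$. For $0<\epsilon\le2$, the garden with rates $3,2,2,\epsilon$ has $LB=7+\epsilon$ and $\Hp\ge12$.
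\end{lemma}

\begin{proof}
When Table \ref{cycle} is repeated, the $i$th free day is $\lfloor(8i+1)/3\rfloor$. Running another schedule on the free days shows that if $(a_1,\dots,a_n)$ is feasible, then so is $(3,4,\lceil8a_1/3\rceil,\dots,\lceil8a_n/3\rceil)$. The list $(3,5,5,5)$ is feasible, by repeating $b_1,b_2,b_3,b_1,b_4$. Hence so are $(3,4,8,14,14,14)$ and $(3,4,8,11,22,38,38,38)$. This gives $H^*\le1$.

Now take a periodic schedule of at least three bamboos with $p_1\le3$ and $p_2\le5$. Classes with coprime moduli intersect, and $p_1=p_2=2$ leaves no free day. So $(p_1,p_2)$ is $(3,3)$ or $(2,4)$, and the remaining days form a single class modulo $d=3$ or $d=4$. All other periods are multiples of $d$. Deleting the days of $b_1$ and $b_2$ gives a periodic schedule of the other bamboos, with periods $p_j/d\le\lfloor p_j/3\rfloor$.

Suppose the first garden had a periodic schedule of height below $\frac43$. Applying this deletion repeatedly, we obtain periodic schedules with periods bounded by
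\[
(3,5,10,14,29,50,50,*)\to(3,4,9,16,16,*)\to(3,5,5,*)\to(1,*),
\]
where $*$ stands for an arbitrary period. The last of these cannot exist. In the second garden, a height below $12$ would give periods bounded by $(3,5,5,*)$, with the same contradiction.
\end{proof}

\section{Main result}

We show that every feasible list has a periodic schedule with
\begin{equation}\label{goal}
p_j\le\tfrac43a_j\qquad(j=1,\dots,n).
\end{equation}
As in \cite{CC93,DC20,G24}, we round to several geometric sequences. As in \cite{DC20}, we first form full partitions within each sequence and then place the remainders. The two new ingredients are a sharp estimate for the remainders (Lemma \ref{pack}) and a bound on the room left by bamboos with nearly equal deadlines (Lemma \ref{count}).

Call a residue class of days modulo $q$ a \emph{$q$-partition}. It can be split into $d$ partitions of modulus $dq$. A bamboo with deadline $a$ placed in a $q$-partition satisfies (\ref{goal}) if its period, counted in days of that partition, is at most its \emph{allowance}
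\[
u=\lfloor 4a/(3q)\rfloor .
\]
A set of bamboos \emph{fits} in given partitions if it can be scheduled periodically in them within these allowances. In particular, $u$ bamboos of allowance at least $u$ fit in one partition.

Fix $q$ and assume that all allowances are positive. The \emph{mass} of a bamboo is the number $\mu\in\{4,2,1,\frac12,\dots\}$ with $4\le u\mu<8$. The bamboo is \emph{small} if $\mu\le\frac12$. We split the bamboos into four subsets $S_i=\{b_j:\lfloor u\mu\rfloor=i\}$ and give each bamboo a \emph{size}.
\begin{description}
\item[$S_4$:] allowances $1,2,4,8,9,\dots$; the size is $24\mu$.
\item[$S_5$:] allowances $5,10,11,\dots$; the size is $20\mu$.
\item[$S_6$:] allowances $3,6,12,13,\dots$; the size is $17\mu$, except that $u=3$ has size $32$.
\item[$S_7$:] allowances $7,14,15,\dots$; the size is $15\mu$.
\end{description}
For a set of bamboos, let $Z$ be the total size, $c$ the number with $u=3$, and $v$ the number with $u=5$. Put
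\[
\Delta=\begin{cases}0&\text{if }c=0,\\ v&\text{if }c\ge1\text{ and }v\le2,\\ 4&\text{if }c\ge1\text{ and }v\ge3.\end{cases}
\]

\begin{lemma}\label{pack}
A set with $Z+\Delta\le96k-24$ fits in $k$ partitions of modulus $q$. A set with $Z\le72$ fits in one. In both cases a schedule can be found in polynomial time.
\end{lemma}

\begin{proof}
Periods in this proof are counted in days of a $q$-partition. We use two standard facts. First, if each prescribed period divides all larger ones and the reciprocals sum to at most $1$, then a schedule with these periods exists and can be found in polynomial time (\cite{H89}, \cite[Theorem 2]{vE21}). Second, consider a non-increasing list of powers of two, and let $z$ be a multiple of its first entry. Then either the total is less than $z$, or some initial segment sums to exactly $z$. To \emph{take} $z$ from a set means to take that segment, or the whole set if its total is less than $z$.

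In a partition of \emph{type} $d\in\{4,5,6,7\}$, a bamboo of $S_i$ has \emph{load} $\lambda=\mu$ if $i\ge d$ and $\lambda=2\mu$ otherwise, and receives period $d/\lambda\le u$. This period is an integer for all $u$ in type $4$, for $u\ge5$ in type $5$, for $u\ge3$ in type $6$, and for $u\ge7$ in type $7$. Such bamboos fit whenever their total load is at most $d$. To \emph{fill} the partition from a set is to take load $d$ from it.

A partition can also be split into three \emph{thirds}. A third can hold any one of the following:
\begin{enumerate}
\item[(i)] one bamboo with $u=3$;
\item[(ii)] bamboos of total mass at most $1$, with periods $3/\mu$;
\item[(iii)] bamboos whose type $5$ loads $\lambda$ are at most $\frac12$ and sum to at most $\frac32$, with periods $9/(2\lambda)$. Here we split the third in three again and give load at most $\frac12$ to each part.
\end{enumerate}

Suppose a set does not fit in $k\ge0$ partitions. We show that $Z+\Delta>96k-24$, and that $Z>72$ if $k=1$. Only the failure of the explicit arrangements below is used, so the argument is also an algorithm.

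The case $k=0$ is trivial. If $S_d$ has mass at least $d$, fill a partition of type $d$ from it. This removes size at least $96$ and does not increase $\Delta$, so induction applies. We may thus assume that the set is \emph{reduced}: each $S_d$ has mass less than $d$. Then $k\le3$ and $c\le2$, no bamboo has $u=1$, and at most one has $u=2$. Let $X$, $P$, $Q$, $M$ be the masses of $S_4$, $S_4\cup S_5$, $S_4\cup S_5\cup S_6$ and the whole set. Since $Q\ge P+2c$,
\begin{align}
Z&=4(X+M)+3(P+M)+2(Q+M-c)+6M \label{z1}\\
&\ge4X+2c+5(P+M)+10M. \label{z2}
\end{align}

\emph{One partition.} Type $4$ fails, so $M>4$. If $X\ge2$, then (\ref{z2}) gives $Z>78$. Otherwise all allowances are at least $3$, and the failure of type $6$ gives $P+M>6$. Then $Z>70+4X+2c$, which suffices unless $c=0$ and $X<\frac12$. In that case all allowances are at least $5$, and the failure of type $5$ gives $X+M>5$. So $M>\frac92$ and $Z>75$.

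\emph{Two partitions.} A reduced set that does not fit in two partitions has the following four properties.
\begin{enumerate}
\item[(A)] $M>8$. Otherwise use type $4$ twice.
\item[(B)] If $P\ge4$, then $P+M>14$. Otherwise fill type $4$ from $S_4\cup S_5$. This takes any bamboo with $u=2$, and the rest has load $P+M-8\le6$ in type $6$.
\item[(C)] $X\ge2$ or $X+M>11$. Otherwise fill type $6$ from the bamboos outside $S_5$, whose loads are the same in types $5$ and $6$. This takes all bamboos with $u\in\{3,4\}$, as there are at most three. The rest is $S_5$ or has type $5$ load $X+M-6\le5$, so it fits in type $5$.
\item[(D)] $M>9$ or $X+2c>4$. Otherwise fill type $5$ from the bamboos outside $S_4$ with $u\ge5$. The rest has mass $\max\{M-5,X+2c\}\le4$ and fits in type $4$.
\end{enumerate}
By (C), $M>9$ implies $X+M>11$.

Let $P<4$. Then $M>10$, or else filling type $6$ from $S_6\cup S_7$ leaves mass at most $4$. Also $P+M>12$: this is clear if $X\ge2$, and otherwise follows by trying type $6$ twice. Next, $Q+M>15$. If not, then $Q<5$, and filling type $4$ from outside $S_7$ leaves only $S_7$ and small bamboos, of type $7$ load $M-Q+2\max\{Q-4,0\}\le7$. If $c=2$, we even have $Q+M\ge P+M+4>16$. So $Q+M-c>14$ in all cases, and (\ref{z1}) gives $Z>44+36+28+60=168$.

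Let $P\ge4$. By (B) and (\ref{z2}), $Z>70+4X+2c+10M$. If $M>9$, this exceeds $70+44+54=168$. By (A), it remains to treat $M=8+\delta$ with $0<\delta\le1$. Here (C) gives $X\ge2$, (D) gives $c\ge1$, and $14<P+M\le2M-2c$ gives $c=1$. Thus
\begin{equation}\label{z3}
Z>152+4X+10\delta,\qquad P>6-\delta .
\end{equation}
We claim that $X+\delta\ge3$. Otherwise put the bamboo with $u=3$ and mass $2$ from $S_4$ in type $4$. The remaining bamboos of $S_4$ are small, and everything left has type $5$ load $X+\delta+2<5$, so it fits. The claim gives $Z>164$, which settles $v\ge3$.

Suppose that $v\le2$ and $Z\le168-v$, so that $4X+10\delta<16-v$. We reach a contradiction by fitting the set. Use one partition of type $4$ and split the other into thirds, one of which holds the bamboo with $u=3$. Mass $6+\delta$ remains to be placed.
\begin{itemize}
\item Let $v=0$. Then $S_5$ consists of small bamboos and has mass $P-X>6-\delta-X>2+\delta$. Take mass $3$ from it for the two free thirds, using (iii). At most mass $4$ remains.
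\item Let $v\in\{1,2\}$. From $X+\delta\ge3$ we get $\delta<\frac12$. Let $R$ consist of $S_4$ and the bamboos with $u=5$, and let $T$ be the other unplaced bamboos. The part of $T$ in $S_6\cup S_7$ has mass $M-P-2<2\delta<1$, so all of $T$ is small. The type $4$ partition and a third used as in (ii) together hold mass $5$.

If $X+v\le5$, then $T$ has mass at least $1+\delta$. Take mass $\frac32$ from $T$ for the last third. At most mass $5$ remains.

If $X+v>5$, then $v=2$ and $3<X<\frac72-\delta$. Place mass $4$ and then mass $1$ from $R$. The rest of $R$ has mass $X-3<\frac12$, so its members have mass at most $\frac14$. Together with $T$ it has type $5$ load $X+\delta-2<\frac32$, and (iii) applies.
\end{itemize}

\emph{Three partitions.} The bamboos outside $S_7$ do not fit in two partitions. Hence $P>4$, and (B) and (C) give $P+Q>14$ and either $X\ge2$ or $X+Q>11$.

Fill type $6$ from $S_6\cup S_7$. This cannot exhaust $S_6\cup S_7$, because $S_4$ and $S_5$ fit in one partition each. The remainder is reduced, has the same $X$ and $P$, has mass $M-6$, and contains no bamboo with $u=3$. Applying (D), (B) and (C) to it gives
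\[
M>15,\qquad P+M>20,\qquad X+M>17 .
\]
If $Q\le9$, then $X\ge2$, and $14<P+Q\le2Q-2c$ gives $c\le1$. Therefore
\[
Z=4X+3(P+Q)-Q+15M-2c>8+42-9+225-2=264 .
\]
If $Q>9$, we claim that $Q+M-c>23$. This can fail only if $c=2$ and $Q+M\le25$, and then $Q<10$. In that case give a third to each bamboo with $u=3$. From the others outside $S_7$, take mass $4$ for type $4$ and then mass $1$ for the last third. What remains consists of $S_7$ and small bamboos, of type $7$ load $M-Q+2(Q-9)\le7$, so the set fits. This proves the claim, and (\ref{z1}) gives $Z>68+60+46+90=264$.
\end{proof}

We next express sizes in terms of deadlines. A bamboo of $S_i$ with $u\ge4$ has $(u+1)\mu\le i+1$, so
\begin{equation}\label{tail}
\text{its size is at most }\ \frac{120}{u+1}<\frac{90q}{a}.
\end{equation}
Table \ref{sizes} lists the first five allowances. For the set under discussion, $n_a$ denotes the number of bamboos with deadline $a$, and $m=n_9+n_{10}+n_{11}$. We often name a bamboo by its deadline.

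\begin{table}[h]
\centering
\begin{tabular}{||c|c|c|c|c|c||}\hline
allowance $u$&1&2&3&4&5\\ \hline
size&96&48&32&24&20\\ \hline\hline
$q=3$&3--4&5--6&7--8&9--11&12--13\\ \hline
$q=4$&3--5&6--8&9--11&12--14&15--17\\ \hline
$q=5$&4--7&8--11&12--14&15--18&19--22\\ \hline
$q=6$&5--8&9--13&14--17&18--22&23--26\\ \hline
$q=7$&6--10&11--15&16--20&21--26&27--31\\ \hline
\end{tabular}
\caption{The deadlines with allowance $u$ in a $q$-partition}
\label{sizes}
\end{table}

\begin{lemma}\label{cap}
Consider a set of bamboos of density $D$.
\begin{enumerate}
\item[(a)] If $q=3$ and all deadlines are at least $7$, then $Z\le270D-\frac74c-\frac{10}{13}v$ and $Z+\Delta\le270D$.
\item[(b)] If $q=4$ and all deadlines are at least $9$, then
\[
Z+\Delta\le360D-3(n_9+n_{10}+n_{12}+n_{13})-\tfrac32(n_{14}+n_{15}).
\]
\item[(c)] If $q=5$ and all deadlines are $4$ or at least $8$, then $Z\le450D-\frac{33}4(2n_4+n_8)+\frac{78}{11}m$ and $Z+\Delta\le528D$.
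\item[(d)] If $q=6$ and all deadlines are at least $9$, then $Z+\Delta\le624D$. If also $n_{12}=n_{13}=0$, then $Z\le544D$.
\item[(e)] If all deadlines are at least $9$, the set fits in two $6$-partitions when $D\le\frac7{26}$, and in one $2$-partition when $D\le\frac{19}{40}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $Z$ hold term by term, by (\ref{tail}) and Table \ref{sizes}. In (a), we have $\frac74c+\frac{10}{13}v\ge\Delta$.

In (b), the differences between $360/a$ and the size for $a=9,\dots,17$ are
\[
8,\ 4,\ \tfrac8{11},\ 6,\ \tfrac{48}{13},\ \tfrac{12}7,\ 4,\ \tfrac52,\ \tfrac{20}{17}.
\]
Reserve $\frac8{11}$ from each of the first three and $\frac{20}{17}$ from each of the last three. This pays for $\Delta$, since $\frac8{11}c+\frac{20}{17}v\ge\Delta$, and leaves at least the amounts stated.

In (c) and (d), one bamboo with $u=3$ pays for $\Delta$, since $\frac{528}{14}$ and $\frac{624}{17}$ exceed $36$.

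The first part of (e) follows from (d) and Lemma \ref{pack}, as $624\cdot\frac7{26}=168$. For the second, if $n_{12}+n_{13}\ge1$, split into two $4$-partitions, where (b) gives $Z+\Delta\le171-3=168$. Otherwise split into three $6$-partitions, where (d) gives $Z+\Delta\le258.4+4<264$.
\end{proof}

The next lemma strengthens the condition that the density is at most $1$. Instance-dependent bounds of this sort were introduced by Mishra \cite[Lemma 5.1]{M26}. For a list starting with $3,4$, his bound on the total density is $\frac{47}{48}$ and ours is $\frac{23}{24}$.

\begin{lemma}\label{count}
Let $E$ and $G\ne\emptyset$ be disjoint sets of bamboos of a feasible list, and let $L$ be an integer. Give their members positive integer weights $w_j$ with $w_ja_j\le L$ on $E$ and $w_ja_j\le L-1$ on $G$. Let $e$ and $g$ be the total weights of $E$ and $G$. Then $e+g\le L-1$, and the bamboos outside $E\cup G$ have density at most
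\[
\Big(1-\frac eL\Big)\Big(1-\frac g{L-1-e}\Big).
\]
\end{lemma}

\begin{proof}
Deal the cuts of $b_j$ cyclically to $w_j$ copies. We may then assume that $E$ consists of $e$ bamboos with deadline $L$ and $G$ of $g$ bamboos with deadline $L-1$. Call a day \emph{open} if no member of $E$ is cut on it.

Let $L<t<t'$ be consecutive cuts of a member of $G$, and suppose that exactly $r$ members of $E$ are not cut between them. If $r\ge1$, one of these was last cut on day $t-r$ or earlier, and is next cut on day $t'+1$ or later. So $t'-t\le L-1-r$, which also holds if $r=0$. At least $e-r$ days of $(t,t']$ are not open. Hence at most $L-1-e$ are open, and $t'$ is one of them.

Among the first $\tau$ days, the number $N$ of open days tends to infinity and is at most $(1-e/L)\tau+O(1)$. Each member of $G$ uses at least $N/(L-1-e)-O(1)$ of them. Thus $g\le L-1-e$, and at most $N(1-\frac{g}{L-1-e})+O(1)$ days are left for the other bamboos. A set of density $D$ needs at least $D\tau-O(1)$ days.
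\end{proof}

We always apply Lemma \ref{count} with the largest weights it permits. The algorithm, denoted $PW^*$, is as follows. Its treatment of deadline $2$ is Kawamura's \cite{K26}.

\begin{algorithm}[H]
\begin{algorithmic}
\State \textbf{Input:} integer deadlines $a_1\le\dots\le a_n$.
\State If $a_1=0$, or if $a_1=1$ and $n>1$, reject. Otherwise, if $n=1$, return period $1$.
\State If $a_1=2$, give the odd days to $b_1$. Run $PW^*$ on $\lfloor a_2/2\rfloor,\dots,\lfloor a_n/2\rfloor$ to schedule the even days, and reject if that call rejects.
\State If $a_1\ge3$, try the arrangements in the proof of the relevant Proposition below. Return one that satisfies (\ref{goal}), and reject if none does.
\end{algorithmic}
\caption{$PW^*$}
\end{algorithm}

Every list with $a_1\ge3$ falls into one of five cases.
\begin{enumerate}
\item $n_5=0$, and either $n_3+n_6+n_7\ge1$ or $n_4+n_8=0$ (Proposition \ref{p1}).
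\item $n_3=n_5=n_6=n_7=0$ and $n_4+n_8\ge1$ (Proposition \ref{p2}).
\item $n_5\ge1$ and $n_4=0$ (Proposition \ref{p3}).
\item $n_4,n_5\ge1$ and $n_3+n_4+n_5\ge3$ (Proposition \ref{p4}).
\item $n_3=0$ and $n_4=n_5=1$ (Proposition \ref{p5}).
\end{enumerate}
The thresholds $96k-24$ of Lemma \ref{pack} are $72,168,264,360,456$ for $k=1,\dots,5$, and $648$ for $k=7$. We use them, and the bound $\Delta\le4$, without further mention. The \emph{mixed layout} splits the odd days into two $4$-partitions and the even days into three $6$-partitions.

\begin{prop}\label{p1}
A feasible list with $a_1\ge3$, $n_5=0$, and either $n_3+n_6+n_7\ge1$ or $n_4+n_8=0$ has a periodic schedule satisfying (\ref{goal}).
\end{prop}

\begin{proof}
Put $e=2n_4+n_8$ and $g=2n_3+n_6+n_7$, and let $D$ be the density of the deadlines $a\ge9$. For $q=4$, Lemma \ref{cap}(b) shows that the whole garden has $Z+\Delta\le48(e+g)+360D$. If $e=g=0$, this is at most $360$. Otherwise $g\ge1$, and Lemma \ref{count} with $L=8$ gives $e+g\le7$ and
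\[
Z+\Delta\le360+3(e+g)-\frac{45g}{7-e}.
\]
So the garden fits in four $4$-partitions if $(e+g)(7-e)\le15g$. The left side is an integer not exceeding $(g+7)^2/4$, and the inequality fails only for $(e,g)=(3,1)$.

In that case the deadlines $a\le8$ fit in the odd days, with periods $4$ and $8$. Since $D\le\frac58\cdot\frac34<\frac{19}{40}$, the others fit in the even days by Lemma \ref{cap}(e).
\end{proof}

\begin{prop}\label{p2}
A feasible list with $a_1\ge3$, $n_3=n_5=n_6=n_7=0$ and $n_4+n_8\ge1$ has a periodic schedule satisfying (\ref{goal}).
\end{prop}

\begin{proof}
Put $e=2n_4+n_8\ge1$, and call the $m$ bamboos with deadlines $9,10,11$ \emph{medium}. For $q=5$, Lemma \ref{cap}(c) gives $Z\le450$ if $m\le e$, and the garden fits. Let $m\ge e+1$. Then $e\le4$, because $\frac58+\frac6{11}>1$. Let $D$ be the density of the deadlines $a\ge12$.
\begin{enumerate}
\item $e=1$. For $q=4$, Lemma \ref{cap}(b) gives
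\[
Z+\Delta\le48+315-3(n_9+n_{10})-\tfrac32(n_{14}+n_{15}).
\]
This is at most $360$ unless $n_9=n_{10}=0$ and $n_{14}+n_{15}\le1$. In that case use $q=7$. The $8$ and two $11$'s have total size $192$. The other bamboos have density at most $\frac{61}{88}$. Each has size at most $640/a$, except that a single $14$ or $15$ may exceed this by at most $\frac{16}3$. So $Z\le192+640\cdot\frac{61}{88}+\frac{16}3<641$, and seven $7$-partitions suffice.

\item $e=2$. On the odd days, give one $4$-partition to the $4$ or to the two $8$'s, and the other to three medium bamboos. Apply Lemma \ref{count} with $L=33$, with these three bamboos as $E$ and the $4$ or the two $8$'s as $G$. The rest has density at most $(1-\frac9{33})(1-\frac8{23})=\frac{120}{253}<\frac{19}{40}$. It fits in the even days by Lemma \ref{cap}(e).

\item $e=3$ and $n_8=3$. Give one $3$-partition to the $8$'s and one to four medium bamboos. The rest has density at most $\frac{23}{88}$. It fits in the last $3$-partition, since $270\cdot\frac{23}{88}<72$.

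\item $e=3$ and $n_4=n_8=1$. Apply Lemma \ref{count} with $L=12$, with the $4$ as $E$ and the medium bamboos as $G$. This gives $D\le\frac34(1-\frac m8)-\frac18=\frac{20-3m}{32}$, so $4\le m\le6$.

If $m=4$, then $Z\le336+\frac{450}4<452$ for $q=5$. If $m=5$, the deadlines $a\le11$ fit in four $5$-partitions, and the rest has size at most $450\cdot\frac5{32}<72$. If $m=6$, the $4$ and the medium bamboos fit in three $4$-partitions, and the rest has size at most $48+\frac{360}{16}<72$.

\item $e=4$. Then $m=5$ and $D\le\frac1{22}$. The $4$'s, the $8$'s and four medium bamboos fit in four $5$-partitions. The rest has size at most $48+\frac{450}{22}<72$.\qedhere
\end{enumerate}
\end{proof}

\begin{prop}\label{p3}
A feasible list with $a_1\ge3$, $n_5\ge1$ and $n_4=0$ has a periodic schedule satisfying (\ref{goal}).
\end{prop}

\begin{proof}
Put $e=2n_3+n_6$ and $g=n_5$, and let $D$ be the density of the deadlines $a\ge7$. For $q=3$, Lemma \ref{cap}(a) and Lemma \ref{count} with $L=6$ give $e+g\le5$ and
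\[
Z+\Delta\le48(e+g)+270D\le270+3(e+g)-\frac{45g}{5-e}.
\]
This is at most $264$ if $(e+g+2)(5-e)\le15g$. The left side is again at most $(g+7)^2/4$, and the inequality fails only for $e=g=1$.

In that case there is one $5$ and one $6$, and $D\le\frac58$. Let these two share a $3$-partition. The others have $c=n_7+n_8$, $v=n_{12}+n_{13}$ and
\[
Z+\Delta\le168+\tfrac34-\tfrac74c-\tfrac{10}{13}v+\Delta .
\]
This is at most $168$ unless $(c,v)$ is $(0,0)$ or $(1,3)$.

If $(c,v)=(0,0)$, view the two free $3$-partitions as four $6$-partitions. Lemma \ref{cap}(d) gives $Z\le544\cdot\frac58=340$, which suffices.

If $(c,v)=(1,3)$, use the mixed layout. The $6$ shares a $4$-partition with the $7$ or $8$. The three deadlines in $\{12,13\}$ share the other $4$-partition, and the $5$ takes a $6$-partition. The rest has density at most $\frac58-\frac18-\frac3{13}=\frac7{26}$, and Lemma \ref{cap}(e) applies.
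\end{proof}

\begin{prop}\label{p4}
A feasible list with $a_1\ge3$, $n_4,n_5\ge1$ and $n_3+n_4+n_5\ge3$ has a periodic schedule satisfying (\ref{goal}).
\end{prop}

\begin{proof}
Suppose that $n_3\ge1$. In the mixed layout, give the $4$-partitions to a $3$ and a $4$, and a $6$-partition to a $5$. By Lemma \ref{count} with $L=4$, the rest has density at most $\frac38-\frac15=\frac7{40}$. Its deadlines are therefore at least $6$, and its sizes for $q=6$ are at most $768/a$. So $Z<135$, and it fits in the two free partitions.

Let $n_3=0$. Apply Lemma \ref{count} with $L=5$, with the $5$'s as $E$ and the $4$'s as $G$. It gives $n_4+n_5\le4$. If equality holds, there is no other bamboo, and period $4$ serves all. Otherwise the list starts with $(4,4,5)$ or $(4,5,5)$, and the other bamboos have density at most $\frac4{15}$ or $\frac3{10}$, respectively.

If $n_6=n_7=0$, give a $5$-partition to each of the first three bamboos. The rest fits in the other two, since $528\cdot\frac3{10}<168$. Otherwise $a_4\in\{6,7\}$, and there are two subcases.
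\begin{enumerate}
\item The list starts with $(4,4,5)$. Give a $5$-partition to each of the first four bamboos. The rest has density at most $\frac4{15}-\frac17=\frac{13}{105}<\frac18$. It fits in the fifth, since $528\cdot\frac{13}{105}<72$.
\item The list starts with $(4,5,5)$. In the mixed layout, give a $4$-partition to $b_1$ and the $6$-partitions to $b_2,b_3,b_4$. The rest has density at most $\frac3{10}-\frac17=\frac{11}{70}$. Its deadlines are at least $7$, so its sizes for $q=4$ are at most $384/a$. Hence $Z<61$, and it fits in the free $4$-partition.\qedhere
\end{enumerate}
\end{proof}

\begin{prop}\label{p5}
A feasible list with $a_1\ge3$, $n_3=0$ and $n_4=n_5=1$ has a periodic schedule satisfying (\ref{goal}).
\end{prop}

\begin{proof}
By Lemma \ref{count} with $L=5$, the bamboos $b_3,\dots,b_n$ have density at most $\frac8{15}$. After placing the $4$ and the $5$, we can offer them either three $5$-partitions or, in the mixed layout, one $4$-partition and two $6$-partitions. Put $\ell=n_6+n_7+n_8$.
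\begin{enumerate}
\item $n_6+n_7=0$. For $q=5$ these bamboos have $Z\le240-\frac{33}4n_8+\frac{78}{11}m$. This is below $260$ if $m\le2$, or if $m=3$ and $n_8\ge1$. If $m\ge4$ and $n_8\ge1$, then $m=4$ and no deadline lies in $\{12,13,14\}$, because $\frac8{15}-\frac18-\frac4{11}<\frac1{14}$. So $\Delta=0$ and $Z<261$. In all these cases three $5$-partitions suffice.

If $m\ge3$ and $n_8=0$, put three deadlines from $\{9,10,11\}$ in the $4$-partition. The rest has density at most $\frac8{15}-\frac3{11}<\frac7{26}$, and Lemma \ref{cap}(e) applies.

\item $n_6+n_7\ge1$ and $\ell=2$. Put $b_3$ and $b_4$ in the $4$-partition. The rest has density at most $\frac8{15}-\frac17-\frac18<\frac7{26}$, and Lemma \ref{cap}(e) applies.

\item $n_6+n_7\ge2$ and $\ell\ge3$. Put $b_3$ and $b_4$ in the $4$-partition and $b_5$ in a $6$-partition. Lemma \ref{count} with $L=8$, $E=\{b_1,b_5\}$ and $G=\{b_3,b_4\}$ bounds the density of the rest by $\frac5{16}-\frac15=\frac9{80}<\frac18$. It fits in the last $6$-partition, since $624\cdot\frac9{80}<72$.

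\item $n_6+n_7=1$ and $\ell\ge3$. Here $a_4=a_5=8$. Give one $5$-partition to $b_3$ and one to $b_4$ and $b_5$. Lemma \ref{count} with $L=8$, $E=\{b_1,b_4,b_5\}$ and $G=\{b_3\}$ bounds the density of the rest by $\frac13-\frac15=\frac2{15}$. It fits in the last $5$-partition, since $528\cdot\frac2{15}<72$.

\item $n_6+n_7=\ell=1$. Give $b_3$ period $8$ in the $4$-partition. This leaves one $8$-partition and two $6$-partitions for bamboos with deadlines $a\ge9$ and density at most $\frac8{15}-\frac17=\frac{41}{105}$.

Insert the deadlines $a\ge12$ into the $8$-partition in non-decreasing order until it is full. Each receives as period the largest power of two not exceeding $4a/3$. If all are inserted, at most four bamboos remain, and they fit in the $6$-partitions with period $12$.

Otherwise the $8$-partition is exactly full. Each period in it exceeds $2a/3$, so it holds density more than $\frac1{12}$. Let $D$ be the density left over, and take $q=6$.
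\begin{itemize}
\item If a deadline in $\{12,13\}$ is left, two such deadlines were inserted. So $D\le\frac{41}{105}-\frac2{13}<\frac7{26}$.
\item If none is left but a deadline in $\{14,\dots,17\}$ is, then two deadlines $a\le17$ were inserted. So $Z\le544(\frac{41}{105}-\frac2{17})<149$.
\item If no deadline in $\{12,\dots,17\}$ is left, then $\Delta=0$ and $Z\le544(\frac{41}{105}-\frac1{12})<168$.
\end{itemize}
In each case the rest fits in the two $6$-partitions.\qedhere
\end{enumerate}
\end{proof}

\begin{coro}
Every instance of discrete BGT satisfies $\Hp\le\frac43H^*$, with equality for the eight-bamboo garden of Lemma \ref{lower}. For rational growth rates, a periodic schedule of height at most $\frac43H^*$ can be computed in polynomial time.
\end{coro}

\begin{proof}
We show by induction on $n$ that $PW^*$ accepts every feasible list, and that every schedule it returns satisfies (\ref{goal}). This is clear if $n=1$ or $a_1\le1$. For $a_1\ge3$ it follows from Propositions \ref{p1}--\ref{p5}. If $a_1=2$ and the list is feasible, deleting the days of $b_1$ shows that $\lfloor a_2/2\rfloor,\dots,\lfloor a_n/2\rfloor$ is feasible \cite[Lemma 7]{K26}. The periods returned are then at most $2\cdot\frac43\lfloor a_j/2\rfloor\le\frac43a_j$.

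Taking $a_j=\lfloor H^*/h(j)\rfloor$ gives $\Hp\le\frac43H^*$, and Lemma \ref{lower} gives the case of equality.

Algorithm $PW^*$ runs in polynomial time, since it makes at most $n$ recursive calls and then tries a bounded number of arrangements. Scale the rates to integers, so that $H^*$ is an integer, and run $PW^*$ on the deadlines $\lfloor K/h(j)\rfloor$. It rejects $K=0$ and accepts $K=nh(1)$. As in \cite{K26}, bisection finds an accepted integer $K$ such that $K-1$ is rejected. Then $K\le H^*$, and the schedule returned for $K$ has height at most $\frac43K$.
\end{proof}

\section{Conclusions}

For discrete BGT, the worst-case cost of cutting every bamboo at exactly regular intervals is a factor $\frac43$. The guarantees of \cite{DC20} and \cite{vE21} can be lowered to this value, and no choice of partitions or rounding rule can lower them further while the intervals stay regular, whatever the running time. Passing below $\frac{12}7$ with such schedules requires a lower bound stronger than $LB$, and the value $K$ found by bisection is one that suffices.

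Our algorithm does not improve on the ratio $\frac97$ known for unrestricted schedules. The extremal garden has $\sum_jh(j)<3h(1)$ and relies on the deadlines $3$ and $4$. It would be interesting to find the largest value of $\Hp/H^*$ among gardens with $\sum_jh(j)\ge t\,h(1)$, for each fixed $t\ge3$.

\end{document}
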